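# A Short Proof that Likelihood-Weighted Maximum Margin Bayesian Networks Are Normalized

Claude

*Autonomous unpublished manuscript*

**Abstract**

Maximum margin training of Bayesian networks becomes convex when the normalization constraints are relaxed, but the solution may then fail to be a probability distribution. Peharz, Tschiatschek and Pernkopf (2013) showed that this failure does not occur for their likelihood-weighted formulation, provided that the children of the class have covering parents. For non-negative counts an optimum can be chosen normalized, and for positive counts the optimum is unique and normalized. Their proof follows a renormalization algorithm through its execution. In this paper, we give a shorter proof which needs no renormalization. The optimality conditions, together with one induction, express each optimal probability as a count divided by its row total. Normalization and uniqueness can both be read off this formula. We also treat the existence of optima, which requires care when some counts vanish.

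## 1. Introduction

A Bayesian network (BN) classifier can be fitted generatively or discriminatively. Generative fitting amounts to counting: the maximum likelihood (ML) parameters are relative frequencies, so they are unique and sum to one whenever the counts are positive. Discriminative fitting requires numerical optimization, and in the log domain the sum-to-one constraints are not convex. A common remedy is to require only that probabilities sum to *at most* one. One must then show that the result is still a BN.

Wettig et al. (2003) identified a class of structures for which arbitrary parameters can be renormalized without changing the classifier (see also Roos et al., 2005). Guo et al. (2005) used this fact to justify a convex relaxation of maximum margin training. Peharz et al. (2013) combined margin constraints with a likelihood term in their *ML-BN-SVM*. Their main result, stated as Theorems 1 and 2, is that for these structures the relaxed problem has a normalized solution, which is the only solution when the counts are positive. Their proof, the only one known to us, analyzes how the algorithm of Wettig et al. changes the likelihood.

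In this work, we show that the ML-BN-SVM solution is unique and normalized for the same reason as the ML solution: *it is a table of relative frequencies*. The counts are the given ones, corrected by the Lagrange multipliers of the margin constraints. All that needs proof is that the corrected counts are positive, and positivity passes from a covering parent to its child.

Several ingredients are known. Guo et al. (2005, Eqs. 15 and 17) wrote down the Lagrangian of their likelihood-free problem and its derivative. They set this approach aside because the margin terms can be negative, and relied on renormalization. Yu et al. (2008) treated a closely related convex program by dual methods. Ratios of discriminatively corrected counts occur in extended Baum-Welch updates (Gopalakrishnan et al., 1991) and in discriminative frequency estimates (Su et al., 2008). The identity relating the counts of a child to those of its covering parent is also used by Peharz et al., and our passage to zero counts is the standard method of vanishing regularization (Tikhonov & Arsenin, 1977). Our contribution is the positivity argument, which turns the optimality conditions into a complete proof.

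Section 2 fixes notation. Section 3 states the formula and the two theorems. Section 4 discusses their hypotheses and compares the two proofs, and Section 5 concludes. All proofs are given in the Appendix.

## 2. Background and Notation

Let $\mathcal G$ be a directed acyclic graph over variables $X_0,\dots,X_N$ with finite, non-empty state sets. The class variable is $C=X_0$, and $\mathbf{Pa}_i$ is the set of parents of $X_i$. We consider real vectors $\mathbf v$ with one entry $v^i_{j|\mathbf h}$ for each node $X_i$, state $j$ of $X_i$ and joint state $\mathbf h$ of $\mathbf{Pa}_i$. The entries with fixed $i$ form the *table* $\mathbf v^i$, which is a function of the variables $\{X_i\}\cup\mathbf{Pa}_i$. The entries with fixed $i$ and $\mathbf h$ form a *row*, whose sum is written
$$v^i_{\mathbf h}=\sum_j v^i_{j|\mathbf h}.$$

A vector $\boldsymbol\omega$ of log-parameters is *normalized* if all row sums of the element-wise exponential $\exp(\boldsymbol\omega)$ equal $1$. It is *sub-normalized* if they are at most $1$. The sub-normalized vectors form a closed set $\mathcal S$, on which $\boldsymbol\omega\le 0$.

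For a joint state $\mathbf x$, let $\phi(\mathbf x)$ have entries $\mathbb 1(x_i=j,\ \mathbf x(\mathbf{Pa}_i)=\mathbf h)$. A normalized $\boldsymbol\omega$ defines a BN with $\log \mathrm P(\mathbf x)=\phi(\mathbf x)^T\boldsymbol\omega$. Given samples $\mathbf x^m=[c^m,\mathbf z^m]$, $m=1,\dots,M$, with classes $c^m$ and features $\mathbf z^m$, put
$$\boldsymbol\Delta_{m,c}=\phi([c^m,\mathbf z^m])-\phi([c,\mathbf z^m]),\qquad c\ne c^m .$$
Thus $\boldsymbol\Delta_{m,c}^T\boldsymbol\omega$ is the log-margin of sample $m$ against class $c$. The row sums of $\phi(\mathbf x)$ are $\mathbb 1(\mathbf x(\mathbf{Pa}_i)=\mathbf h)$, so
$$(\boldsymbol\Delta_{m,c})^i_{\mathbf h}=0\qquad\text{whenever } C\notin\mathbf{Pa}_i. \tag{1}$$

A vector $\mathbf v$ is *consistent* if, for every edge $X_k\to X_i$, the tables $\mathbf v^k$ and $\mathbf v^i$ have the same marginal on their shared variables $\{X_k\}\cup(\mathbf{Pa}_k\cap\mathbf{Pa}_i)$. This is Equation (7) of Peharz et al. (2013). The consistent vectors form a linear space. It contains every $\phi(\mathbf x)$, for which both marginals are the same point mass, and hence every $\boldsymbol\Delta_{m,c}$.

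The graph $\mathcal G$ is a *C1-structure* if it satisfies the following condition of Wettig et al. (2003).

**Condition 1.** *Whenever $C\in\mathbf{Pa}_i$, there is some $X_k\in\mathbf{Pa}_i$ with $\mathbf{Pa}_i\subseteq\{X_k\}\cup\mathbf{Pa}_k$.*

Such an $X_k$ is a *covering parent* of $X_i$. The variables shared by the two tables are then exactly $\mathbf{Pa}_i$, so consistency along this edge reads
$$v^i_{\mathbf h}=\sum_{[j',\mathbf h']\text{ agreeing with }\mathbf h} v^k_{j'|\mathbf h'} . \tag{2}$$
The sum runs over the extensions of $\mathbf h$ to $\{X_k\}\cup\mathbf{Pa}_k$, and is therefore not empty.

The only result we import is the Karush-Kuhn-Tucker (KKT) theorem, in the following form (Boyd & Vandenberghe, 2004, Sections 5.2.3 and 5.5.3; any dual optimum supplies the multipliers).

**KKT theorem.** *Let $f,g_1,\dots,g_L:\mathbb R^d\to\mathbb R$ be convex and differentiable. Suppose that some point satisfies $g_l<0$ for all $l$, and that $f$ attains its minimum subject to $g_1,\dots,g_L\le0$. Then there are numbers $\kappa_l\ge0$ such that every minimizer satisfies $\nabla f+\sum_l\kappa_l\nabla g_l=0$ and $\kappa_lg_l=0$ for all $l$.*

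## 3. A "Counting" Solution of the Maximum Margin Formulation

Fix an arbitrary data set, a trade-off parameter $\lambda\ge0$ and a desired log-margin $\gamma\in\mathbb R$. For a vector $\mathbf n\ge0$ of counts, which need not be derived from the data, the ML-BN-SVM is the convex problem
$$
\begin{aligned}
\min_{\boldsymbol\omega,\boldsymbol\xi}\quad&-\mathbf n^T\boldsymbol\omega+\lambda\sum_{m}\xi_m\\
\text{s.t.}\quad&\boldsymbol\Delta_{m,c}^T\boldsymbol\omega+\xi_m\ge\gamma&&\forall m,\ c\ne c^m,\\
&\textstyle\sum_j\exp(\omega^i_{j|\mathbf h})\le1&&\forall i,\mathbf h,\\
&\xi_m\ge0&&\forall m .
\end{aligned}\tag{3}
$$
This is problem (10) of Peharz et al. (2013). Choosing the smallest feasible slacks, we see that $\boldsymbol\omega$ belongs to an optimal solution exactly when it minimizes the continuous function
$$F(\boldsymbol\omega)=-\mathbf n^T\boldsymbol\omega+\lambda\sum_m\max\Big(0,\ \max_{c\ne c^m}\big(\gamma-\boldsymbol\Delta_{m,c}^T\boldsymbol\omega\big)\Big)$$
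over $\mathcal S$. We then call $\boldsymbol\omega$ *optimal*. Both theorems rest on the following formula.

**Lemma 1 (corrected counts).** *For a C1-structure and an element-wise positive, consistent $\mathbf n$, problem (3) has an optimal solution. Moreover, there are numbers $\beta_{m,c}\ge0$ such that*
$$\mathbf r=\mathbf n+\sum_{m}\sum_{c\ne c^m}\beta_{m,c}\,\boldsymbol\Delta_{m,c}\tag{4}$$
*is element-wise positive and every optimal $\boldsymbol\omega$ satisfies*
$$\exp(\omega^i_{j|\mathbf h})=\frac{r^i_{j|\mathbf h}}{r^i_{\mathbf h}}\qquad\forall i,j,\mathbf h.\tag{5}$$

In words, the solution is the ML estimate obtained after moving weight $\beta_{m,c}$ from the mislabeled sample $[c,\mathbf z^m]$ to the true sample $\mathbf x^m$.

When counts vanish, even the ML estimate can contain zero probabilities, whose logarithms are not real numbers. To include this case, we call $\boldsymbol\theta$ a *limit solution* if $\boldsymbol\theta=\lim_t\exp(\boldsymbol\omega_t)$ for some sequence $\boldsymbol\omega_t\in\mathcal S$ with $F(\boldsymbol\omega_t)\to\inf_{\mathcal S}F$. This expresses optimality with log-parameters $-\infty$ admitted. If a limit solution has no zero entry, then $\log\boldsymbol\theta$ is optimal in the ordinary sense, since $F$ is continuous and $\mathcal S$ is closed.

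**Theorem 1.** *For a C1-structure and a non-negative, consistent $\mathbf n$, problem (3) always has a limit solution whose rows sum to one. Whenever the infimum in (3) is attained by a real vector, it is attained by a normalized real vector.*

Peharz et al. state their Theorem 1 without distinguishing these two assertions. Their proof starts from an optimal solution and thus establishes the second. The distinction cannot be dropped, as Section 4.1 shows. For positive counts it disappears.

**Theorem 2.** *For a C1-structure and an element-wise positive, consistent $\mathbf n$, problem (3) has exactly one optimal $\boldsymbol\omega$, and this vector is normalized. If $\lambda>0$, the optimal $\boldsymbol\xi$ is unique as well.*

For $\lambda=0$ the slacks do not enter the objective, so uniqueness can only concern $\boldsymbol\omega$.

## 4. Examples and Comparison

### 4.1. Vanishing Counts

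Take a binary class without features, a single sample from the first class, and its counts $\mathbf n=(1,0)$. Then
$$F(\boldsymbol\omega)=-\omega_1+\lambda\max(0,\gamma-\omega_1+\omega_2).$$
This is positive on $\mathcal S$, since $\omega_1<0$ there. It tends to $0$ along $\exp(\boldsymbol\omega)=(1-t,t)$ as $t\downarrow0$. Hence no real vector is optimal, while $(1,0)$ is a limit solution.

### 4.2. A Missing Covering Parent

The KKT conditions hold for every graph, and by themselves they do not force normalization. To see this, consider the familiar obstruction to renormalization, $C\to X_2\leftarrow X_1$, with binary variables. Take $\gamma>0$, any positive consistent $\mathbf n$, and the four samples with $x_1=c$.

Suppose a normalized vector gave all four samples a positive log-margin. Summing over $x_2$ would yield $\mathrm P(C=0)>\mathrm P(C=1)$ from $x_1=0$, and the reverse inequality from $x_1=1$. Thus $F\ge\lambda\gamma$ on normalized vectors. Now start from uniform parameters and subtract $\gamma$ from the log-parameters in the rows of $X_2$ with $x_1\ne c$. This vector is sub-normalized and has all log-margins equal to $\gamma$, so its objective does not depend on $\lambda$. For large $\lambda$, therefore, no optimum is normalized.

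### 4.3. Comparison with the Renormalization Proof

The original proof of Theorem 2 has five parts:

1. the renormalization algorithm, whose correctness is imported from Wettig et al.;
2. an induction showing that the algorithm preserves sub-normalization;
3. a calculation showing that none of its iterations decreases the likelihood;
4. a further induction, following a strict deficit through the algorithm up to the class node;
5. a separate convexity argument for uniqueness.

The proof below replaces these by one derivative and one induction on signs. It never modifies a parameter vector, and it needs no separate argument for uniqueness. In exchange it uses the KKT theorem, in the same way as the usual derivation of the support vector expansion (Cortes & Vapnik, 1995). No result about BNs is imported.

## 5. Conclusion

For C1-structures and positive counts, the ML-BN-SVM parameters are relative frequencies of positive corrected counts. This single fact gives both normalization and uniqueness, and non-negative counts are covered by letting a smoothing term vanish. It also makes the generative character of the model explicit: margin training changes the counts, while the estimator remains that of maximum likelihood.

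## Appendix

*Proof of* **Lemma 1**. On $\mathcal S$ we have $F(\boldsymbol\omega)\ge\sum_{i,j,\mathbf h} n^i_{j|\mathbf h}|\omega^i_{j|\mathbf h}|$. Since $\mathbf n$ is positive, the sublevel sets of $F$ in $\mathcal S$ are compact, and an optimum exists. All constraints of (3) hold strictly if we take $\boldsymbol\omega$ sufficiently negative and then $\boldsymbol\xi$ sufficiently large. So the KKT theorem applies.

Let $\beta_{m,c}$ and $\mu^i_{\mathbf h}$ be the multipliers of the margin and row constraints, and define $\mathbf r$ by (4). At every optimum, stationarity in $\omega^i_{j|\mathbf h}$ and complementary slackness read
$$r^i_{j|\mathbf h}=\mu^i_{\mathbf h}\exp(\omega^i_{j|\mathbf h}),\qquad \mu^i_{\mathbf h}\sum_j\exp(\omega^i_{j|\mathbf h})=\mu^i_{\mathbf h}.$$
Summing the first equation over $j$ gives $r^i_{\mathbf h}=\mu^i_{\mathbf h}$, and hence
$$r^i_{j|\mathbf h}=r^i_{\mathbf h}\exp(\omega^i_{j|\mathbf h}).\tag{6}$$

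It remains to show that all row sums $r^i_{\mathbf h}$ are positive. We use induction over the nodes, parents before children.

- If $C\notin\mathbf{Pa}_i$, then $r^i_{\mathbf h}=n^i_{\mathbf h}>0$ by (1).
- If $C\in\mathbf{Pa}_i$, let $X_k$ be a covering parent. By the induction hypothesis and (6), all entries of $\mathbf r^k$ are positive. The vector $\mathbf r$ is consistent by (4), so (2) gives $r^i_{\mathbf h}>0$. $\square$

*Proof of* **Theorem 1**. The vector $\mathbf u=\sum_{\mathbf x}\phi(\mathbf x)$, summed over all joint states, is positive and consistent. Write $\|\boldsymbol\omega\|=\sum_{i,j,\mathbf h} u^i_{j|\mathbf h}|\omega^i_{j|\mathbf h}|$. This norm equals $-\mathbf u^T\boldsymbol\omega$ on $\mathcal S$. For $\varepsilon>0$, Lemma 1 provides a normalized optimum $\boldsymbol\omega_\varepsilon$ for the counts $\mathbf n+\varepsilon\mathbf u$, so
$$F(\boldsymbol\omega_\varepsilon)+\varepsilon\|\boldsymbol\omega_\varepsilon\|\le F(\boldsymbol\omega)+\varepsilon\|\boldsymbol\omega\|\qquad\forall\boldsymbol\omega\in\mathcal S.\tag{7}$$
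Hence $F(\boldsymbol\omega_\varepsilon)\to\inf_{\mathcal S}F$ as $\varepsilon\downarrow0$. Along some sequence $\varepsilon\downarrow0$, the bounded vectors $\exp(\boldsymbol\omega_\varepsilon)$ converge. Their limit $\boldsymbol\theta$ is a limit solution whose rows sum to one.

If an optimal $\boldsymbol\omega$ exists, then $F(\boldsymbol\omega)\le F(\boldsymbol\omega_\varepsilon)$, and (7) gives $\|\boldsymbol\omega_\varepsilon\|\le\|\boldsymbol\omega\|$. Thus $\boldsymbol\theta$ has no zero entry, and $\log\boldsymbol\theta$ is normalized and optimal. $\square$

*Proof of* **Theorem 2**. By Lemma 1 an optimum exists, and every optimal $\boldsymbol\omega$ equals the normalized vector specified by (5). For $\lambda>0$, each $\xi_m$ must take its smallest feasible value. $\square$
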